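# Instance optimality for affine phase retrieval via $\ell_1$ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In affine phase retrieval, a signal $x$ of dimension $n$ is observed through $|Ax+b|$ with a known bias $b$. For Gaussian $A$, it is known that $O(k\log(en/k))$ measurements determine all $k$-sparse signals, yet no decoder is instance optimal with $n$ or fewer measurements. We determine the number of Gaussian measurements at which instance optimality of order $k$ begins. For $k\le cn$ it is
$$n+\Theta\big(n^{2/3}(k\log(en/k))^{1/3}\big)\ \text{ in the real case},\qquad 2n+\Theta\big(\sqrt{nk}\,\log(en/k)\big)\ \text{ in the complex case}.$$
Above these thresholds, $\ell_1$ minimization is instance optimal for any fixed, well-spread bias. Below them, no decoder is instance optimal, even if the bias is chosen after seeing $A$.

## 1. Introduction

### 1.1. Problem setup

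Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. In affine phase retrieval one knows a matrix $A\in\mathbb F^{m\times n}$ and a bias $b\in\mathbb F^m$, and observes the entrywise modulus $|Ax_0+b|$ for an unknown $x_0\in\mathbb F^n$. Huang, Sun and Xu [11] proved that, for suitable $b$ and a Gaussian matrix with $O(k\log(en/k))$ rows, the program
$$\min_{x\in\mathbb F^n}\|x\|_1\quad\text{s.t.}\quad |Ax+b|=|Ax_0+b| \tag{1}$$
returns every $k$-sparse $x_0$.

The standard guarantee for signals that are only close to sparse is instance optimality. Let $\sigma_k(x)_q$ be the $\ell_q$ distance from $x$ to the $k$-sparse vectors, and let $1\le p\le2$. A decoder $\Delta:\mathbb R^m\to\mathbb F^n$ is *instance optimal of order $k$ with constant $K$* if
$$\|\Delta(|Ax+b|)-x\|_p\le K\,k^{1/p-1}\sigma_k(x)_1\qquad\text{for all }x\in\mathbb F^n. \tag{2}$$
By [11, Theorem 1.1], no such decoder exists when $b$ lies in the range of $A$. For Gaussian matrices this excludes every $m\le n$, and it leads to two questions.

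**Question 1:** How many Gaussian measurements are needed before an instance optimal decoder exists?

**Question 2:** Is the program (1) instance optimal from that point on?

### 1.2. Related works

#### 1.2.1. Instance optimality

For linear measurements, Cohen, Dahmen and DeVore [3] characterized instance optimality by null space properties, which $O(k\log(en/k))$ Gaussian measurements provide. The same number suffices for the measurements $|Ax|$ if the error is taken modulo a global phase. This is due to Gao, Wang and Xu [8] over $\mathbb R$ and to Xia and Xu [16] over $\mathbb C$. Chen and Maleki [2] gave efficient instance optimal decoders for phaseless, one-bit and ReLU measurements. These results do not give (2), where a fixed bias must also resolve the global phase of arbitrarily large signals.

#### 1.2.2. Affine phase retrieval

Gao, Sun, Wang and Xu [7] showed that a generic map $x\mapsto|Ax+b|$ is injective for $m\ge2n$ over $\mathbb R$ and for $m\ge4n-1$ over $\mathbb C$. Together with [11], this places the answer to Question 1 between $n+1$ and $2n$, respectively between $n+1$ and $4n-1$. We know of no better earlier bounds.

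#### 1.2.3. Random geometry

The exponent $1/3$ in our real threshold also occurs for random hyperplane tessellations [12, 4]. Our real lower bound uses the row selection idea of Dirksen, Mendelson and Stollenwerk [4].

The complex case needs different arguments. One of them is an analogue of Gordon's escape theorem [9] for complex subspaces of dimension just below $m/2$. Bosch [1] recently proved a Gordon inequality for matrix variables, but its error is $o(n)$, the scale on which our problem lives. We prove the required estimate directly.

### 1.3. Our contributions

The role of the null space is played by the set
$$\mathcal N=\mathcal N(A,b):=\{x-x':\ |Ax+b|=|Ax'+b|\}.$$
Writing $u=x-x'$ and $v=(x+x')/2$ as in [7], and using $\circ$ for the entrywise product, we have
$$\mathcal N=\{u:\ \operatorname{Re}(\overline{Au}\circ(Av+b))=0\ \text{ for some }v\in\mathbb F^n\}. \tag{3}$$
Thus $\mathcal N$ is closed under real scalar multiples. It does not change when $b$ is multiplied by a positive number, or when a row of $(A,b)$ is multiplied by a unimodular number. Also, $\mathcal N(AU,b)=U^{-1}\mathcal N(A,b)$ for invertible $U$.

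Our starting point combines the scaling argument of [11] with the null space argument of [3].

**Theorem 1.1.**

(i) *If some decoder satisfies (2), then $\|u\|_p\le Kk^{1/p-1}\sigma_k(u)_1$ for all $u\in\mathcal N$.*

(ii) *Suppose that $s\ge16k$ and $\|u\|_1\ge\sqrt s\,\|u\|_2$ for all $u\in\mathcal N$. Then every solution $\hat x$ of (1) satisfies $\|\hat x-x_0\|_p\le4s^{1/p-1}\sigma_k(x_0)_1$ for all $1\le p\le2$.*

*Proof.* (i) Take $u,v$ as in (3). The signals $v\pm tu$ have equal measurements for every $t>0$, so
$$2t\|u\|_p\le Kk^{1/p-1}\big(\sigma_k(v+tu)_1+\sigma_k(v-tu)_1\big).$$
Divide by $2t$ and let $t\to\infty$.

(ii) Put $h=\hat x-x_0\in\mathcal N$, and let $I$ index the $k$ largest entries of $x_0$. Then $\|h_I\|_1\le\sqrt k\|h\|_2\le\|h\|_1/4$. Minimality of $\hat x$ gives $\|h\|_1\le2\|h_I\|_1+2\sigma_k(x_0)_1$. Hence $\|h\|_1\le4\sigma_k(x_0)_1$ and $\|h\|_2\le4\sigma_k(x_0)_1/\sqrt s$. Interpolation finishes the proof. ∎

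For $0<\kappa\le1$, we call $b\neq0$ *$\kappa$-spread* if $\|b\|_1\ge\kappa\sqrt m\,\|b\|_2$. The deterministic biases allowed in [11] are of this type.

#### 1.3.1. Real case

The quantity $k_*$ below is, up to constants, the largest attainable order of instance optimality.

**Theorem 1.2.** *Let $A\in\mathbb R^{m\times n}$ be standard Gaussian, with $m=n+d$ and $1\le d\le n$. Set*
$$L=\log(en/d),\qquad k_*=\frac{d^3}{n^2L}.$$

(i) *Let $b$ be a fixed $\kappa$-spread vector. With probability at least $1-Ce^{-ck_*L}$, for all $x_0$, all $1\le k\le c_0k_*$ and all $1\le p\le2$, every solution of (1) satisfies*
$$\|\hat x-x_0\|_p\le4\,(c_0k_*)^{1/p-1}\sigma_k(x_0)_1 .$$
*In particular, (1) satisfies (2) with $K=4$. Here $c_0,c,C>0$ depend only on $\kappa$.*

(ii) *Let $d\le cn$ and $1\le k\le n/2$. With probability at least $1-Ce^{-cd}$, for every $b$ and every $p\in[1,2]$, any decoder satisfying (2) has*
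$$K\ge c\sqrt{k/k_*}-1 .$$
*Here $c,C>0$ are universal.*

**Corollary 1.3.** *Let $A\in\mathbb R^{m\times n}$ be standard Gaussian, let $1\le k\le n/2$, and put $d_{\mathbb R}=n^{2/3}(k\log(en/k))^{1/3}$.*

(i) *If $b$ is $\kappa$-spread and $Cd_{\mathbb R}\le m-n\le n$, then (1) satisfies (2) with $K=4$, with probability at least $1-Ce^{-ck\log(en/k)}$. The constants depend only on $\kappa$.*

(ii) *Fix $K>0$. If $m-n\le c\,d_{\mathbb R}$, then with probability at least $1-Ce^{-cd_{\mathbb R}}$ no bias and no decoder satisfy (2). The constants depend only on $K$.*

#### 1.3.2. Complex case

Over $\mathbb C$, the leading term, the exponent and the power of the logarithm all change.

**Theorem 1.4.** *Let $A\in\mathbb C^{m\times n}$ be standard Gaussian, with $m=2n+d$ and $1\le d\le n$. Then both parts of Theorem 1.2 hold with*
$$L=\log(en/d),\qquad k_*=\frac{d^2}{nL^2}.$$

**Corollary 1.5.** *For standard Gaussian $A\in\mathbb C^{m\times n}$, Corollary 1.3 holds with $m-n$ replaced by $m-2n$ and $d_{\mathbb R}$ replaced by $d_{\mathbb C}=\sqrt{nk}\,\log(en/k)$.*

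**Remark 1.6.** The thresholds are a property of Gaussian measurements. If each row of a compressed sensing matrix is repeated with the biases $0,1$ (and $\mathrm i$, over $\mathbb C$), as in the constructions of [7], then the linear measurements can be read off. In that design $O(k\log(en/k))$ rows give (2).

**Remark 1.7.** Like [11, Theorem 1.1], our results concern noiseless data. The program (1) is nonconvex, and we make no claim about the cost of solving it.

### 1.4. Notations

A standard Gaussian matrix has independent entries with law $N(0,1)$ over $\mathbb R$, and $N(0,\frac12)+\mathrm iN(0,\frac12)$ over $\mathbb C$. We write $\|\Gamma\|$, $\|\Gamma\|_F$ and $\Gamma^+$ for the operator norm, the Frobenius norm and the pseudoinverse. Distances are Euclidean, and $B_2,B_\infty$ are the unit balls of $\ell_2,\ell_\infty$.

For a bounded set $T$ in a real Euclidean space, $\operatorname{rad}T=\sup_{h\in T}\|h\|_2$, and $W(T)=\mathbb E\sup_{h\in T}\langle g,h\rangle$ is its Gaussian width. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ when needed. The positive constants $c,C$ may change from line to line.

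## 2. Proof of Theorem 1.2

We first reduce both main theorems to two estimates on the distance from a single point to $\mathcal N$. Write $\mathbb F\mathcal N=\{\lambda u:\lambda\in\mathbb F,\ u\in\mathcal N\}$.

**(D1)** If $b$ is $\kappa$-spread, then $\operatorname{dist}(e_1,\mathbb F\mathcal N)\ge c\sqrt{k_*L/n}$ with probability at least $1-Ce^{-cd}$. The constants depend only on $\kappa$.

**(D2)** Let $d\le cn$, and let $u_0$ be a fixed unit vector supported on the first $\lfloor n/2\rfloor$ coordinates. With probability at least $1-Ce^{-cd}$, for every $b$ there is $u\in\mathcal N(A,b)$ with $\|u-u_0\|_1\le C\sqrt{k_*}$. The constants are universal.

**Lemma 2.1.** *In the setting of Theorem 1.2 or Theorem 1.4, (D1) implies part (i) and (D2) implies part (ii).*

*Proof.* Let $\rho$ be the lower bound in (D1), and put $f=\operatorname{dist}(\cdot,\mathbb F\mathcal N)$. The law of $f(x)$ is the same for all unit vectors $x$. By Fubini's theorem and Markov's inequality, with probability at least $1-Ce^{-cd}$ we have $f\ge\rho$ on half of the sphere. The spherical mean of $f$ is then at least $\rho/2$. Fix such an $A$.

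Put $s=16c_0k_*$. We may assume $s\ge16$, since otherwise there is no admissible $k$. Let $T=\{x:\|x\|_2=1,\ \|x\|_1\le\sqrt s\}$. In both fields $\log(en/k_*)\le4L$, so
$$W(T)^2\le Cs\log(en/s)\le Cc_0\log(e/c_0)\,k_*L .$$
By taking $c_0$ small, we make $W(T)$ a sufficiently small multiple of $\sqrt n\rho$.

Let $U$ be an independent Haar orthogonal or unitary matrix. By Lemma A.2(a), with probability at least $1-Ce^{-cn\rho^2}$ we have $f(Ux)>0$ for all $x\in T$. Hence $T\cap\mathcal N(AU,b)=\emptyset$. Since $AU$ has the law of $A$ and $k_*L\le d$, part (i) follows from Theorem 1.1(ii).

For part (ii), apply (D2) to $u_0=(e_1+\dots+e_k)/\sqrt k$. The resulting $u$ satisfies
$$\sigma_k(u)_1\le C\sqrt{k_*},\qquad k^{1-1/p}\|u\|_p\ge\sum_{i\le k}|u_i|\ge\sqrt k-C\sqrt{k_*}.$$
Now use Theorem 1.1(i). ∎

*Proof of Theorem 1.2.* We verify (D1) first. Almost surely, $b_I$ is outside the range of the row submatrix $A_I$ whenever $|I|>n$ and $b_I\ne0$. Since $b$ has at least $\kappa^2m$ nonzero entries, every vector $Av+b$ has at least $\min(d,\kappa^2m)\ge\kappa^2d$ nonzero entries. By (3), $Au$ has at least $\kappa^2d$ zero entries for each $u\in\mathcal N$.

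Put $l=\lceil\kappa^2d/2\rceil$. The probability that $Ae_1$ has $l$ entries of modulus at most $l/(e^2m)$ is at most $\binom ml(l/(e^2m))^l\le e^{-l}$. Outside this event, $\|A(u-e_1)\|_2\ge cd^{3/2}/m$ for all $u\in\mathcal N$. Together with $\|A\|\le3\sqrt m$, this gives (D1).

For (D2), put $a=Au_0$ and let $G$ consist of the last $\lceil n/2\rceil$ columns of $A$. Then $a$ and $G$ are independent. By Chernoff's inequality, with probability at least $1-e^{-cd}$ the set $S$ of the $d$ smallest entries of $|a|$ satisfies $\|a_S\|_\infty\le Cd/n$. Applying Lemma A.1(a) to $G_S$, we find $w$ with
$$A_S(u_0+w)=0,\qquad\|w\|_1\le C\|a_S\|_2/\sqrt L\le C\sqrt{k_*}.$$
The other $n$ rows of $A$ almost surely form an invertible matrix. So for every $b$ there is a $v$ such that $Av+b$ vanishes outside $S$. By (3), $u_0+w\in\mathcal N(A,b)$. ∎

*Proof of Corollaries 1.3 and 1.5 from the theorems.* Put $L_k=\log(en/k)$. Then
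$$\log(en/d_{\mathbb R})=\tfrac13(2+L_k-\log L_k),\qquad\log(en/d_{\mathbb C})=\tfrac12(1+L_k)-\log L_k .$$
Both numbers lie in $[L_k/8,L_k]$.

If $\lambda d_{\mathbb F}\le d\le n$ with $\lambda\ge1$, it follows that $k_*\ge\lambda^2k$ and $k_*L\ge kL_k$. Taking $\lambda$ large proves (i).

If $d=\lfloor\lambda d_{\mathbb F}\rfloor\ge1$ with $\lambda\le1$, then $k_*\le64\lambda^2k$. Taking $\lambda$ small in terms of $K$ proves (ii) for this $d$. The claim for fewer rows follows because a decoder may ignore rows. If $\lambda d_{\mathbb F}<1$, the probability bound is vacuous. ∎

## 3. Proof of Theorem 1.4

By Lemma 2.1, it suffices to prove (D1) and (D2) over $\mathbb C$.

### 3.1. Proof of (D1)

The main tool controls the real part of a vector in a random complex subspace through its imaginary part.

**Lemma 3.1.** *Let $E\subset\mathbb C^m$ be a uniformly distributed complex subspace of dimension $N\ge1$, and suppose $D=m-2N\ge1$. Let $T\subset B_2\subset\mathbb R^m$ satisfy $W(T)\le\epsilon\sqrt D$, where $0<\epsilon\le1$. With probability at least $1-Ce^{-\epsilon^2D}$, every $x+\mathrm iy\in E$ with $x\in\mathbb R^m$ and $y\in T$ satisfies*
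$$\|y\|_2\le C\epsilon,\qquad\sup_{h\in T}|\langle h,x\rangle|\le C\epsilon .$$

*Proof.* We use the appendix lemmas with $\tau=\epsilon\sqrt D$. Realize $E$ as the kernel of $G_1+\mathrm iG_2$, where $G_1,G_2$ are independent real standard Gaussian matrices with $m-N$ rows. Then
$$x+\mathrm iy\in E\iff\Gamma x=\Omega_0\Gamma y,\qquad\Gamma=\begin{pmatrix}G_1\\G_2\end{pmatrix}\in\mathbb R^{(m+D)\times m},\quad\Omega_0=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.$$
Since $\Gamma$ is almost surely injective, $y$ determines $x$. So $\operatorname{Im}E$ is a real subspace of codimension $D$, and its law is orthogonally invariant. It therefore has the law of the kernel of a $D\times m$ Gaussian matrix. Lemma A.1(d) gives the first bound.

For the second bound, replace $\Gamma$ by $O\Gamma$, where $O\in SO(m+D)$ is Haar distributed and independent of $\Gamma$. This preserves the law of $E$. The defining equation becomes $\Gamma x=\Omega\Gamma y$, where $\Omega=O^{\mathsf T}\Omega_0O$ is independent of $\Gamma$. Hence
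$$\langle h,x\rangle=\langle(\Gamma^+)^{\mathsf T}h,\ \Omega\,\Gamma y\rangle. \tag{4}$$
Put $T_1=(\Gamma^+)^{\mathsf T}T$ and $T_2=\Gamma T$. We claim that, with the required probability,
$$\operatorname{rad}T_1\le\frac C{\sqrt D},\quad W(T_1)\le C\epsilon,\quad\operatorname{rad}T_2\le C\sqrt m,\quad W(T_2)\le C\epsilon\sqrt{mD}. \tag{5}$$
Given (5), Lemma A.2(b) applied to $\Omega$ bounds (4) by $C\epsilon$, uniformly in $h,y\in T$.

The bounds on $T_2$ follow from $\|\Gamma\|\le C\sqrt m$ and $W(\Gamma T)\le\|\Gamma\|W(T)$. The set $T_1$ has the same law as $(\Gamma^+)^{\mathsf T}UT$, with $U\in SO(m)$ Haar distributed and independent. Fix $\Gamma$ satisfying Lemma A.1(b). Lemma A.2(b), applied to $U$ and the sets $\Gamma^+B_2$ and $T$, gives
$$\operatorname{rad}\big((\Gamma^+)^{\mathsf T}UT\big)\le\frac C{\sqrt m}\big(\|\Gamma^+\|_F+\epsilon\sqrt D\,\|\Gamma^+\|\big)\le\frac C{\sqrt D}.$$

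Finally, consider the function
$$U\mapsto W\big((\Gamma^+)^{\mathsf T}UT\big)=\mathbb E_g\sup_{h\in T}\langle U^{\mathsf T}\Gamma^+g,h\rangle .$$
Its mean is at most $C\|\Gamma^+\|_FW(T)/\sqrt m\le C\epsilon$. It is $\|\Gamma^+\|$-Lipschitz in the Frobenius norm. By concentration on $SO(m)$, with the required probability it exceeds its mean by at most $C\tau\|\Gamma^+\|/\sqrt m\le C\epsilon$. This proves (5). ∎

*Proof of (D1).* Let $\epsilon>0$ be a small constant, chosen below in terms of $\kappa$. We may assume $\epsilon^2d\ge1$, since otherwise the probability bound is vacuous. The constants in the displayed inequalities are universal.

Multiply the rows of $(A,b)$ by unimodular numbers so that $A=[\,r\ \ B\,]$ with $r_j>0$, and rescale so that $\|b\|_2=\sqrt m$. Then $b_j=|b_j|e^{\mathrm i\phi_j}$. The $r_j^2$ are standard exponential, the $\phi_j$ are uniform, and $B$ is standard Gaussian, all independently. We may assume $\|r\|_2\le2\sqrt m$ and $\|B\|\le3\sqrt m$.

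**Step 1: a set of small width.** Define
$$R=\frac{\epsilon^3d}{\sqrt{mL}},\qquad\mathcal S=\Big\{s\in[0,1]^m:\sum_jr_j^2s_j^2\le R^2\Big\},\qquad T_0=\{\sqrt s\circ h:\ s\in\mathcal S,\ h\in B_2\}\subset\mathbb R^m.$$
Put $\theta=\epsilon^3d/(mL)$ and $\chi_j=\min(1,\theta/r_j^2)$. Considering $r_j^2<\theta$ and $r_j^2\ge\theta$ separately, we get
$$s_jg_j^2\le r_j^2s_j^2/\theta+\chi_j(g_j^2+g_j^4)\qquad(0\le s_j\le1,\ g_j\in\mathbb R).$$
Also $\sum_j\mathbb E\chi_j\le m\theta(2+\log(1/\theta))\le C\epsilon^2d$. Chernoff's inequality therefore gives, with probability at least $1-e^{-c\epsilon^2d}$,
$$\mathbb E_g\sup_{s\in\mathcal S}\sum_js_jg_j^2\le R^2/\theta+4\sum_j\chi_j\le C\epsilon^2d .$$
In particular,
$$W(T_0)\le C\epsilon\sqrt d,\qquad\sum_js_j\le C\epsilon^2d\quad\text{for all }s\in\mathcal S. \tag{6}$$

Let $V=\operatorname{span}_{\mathbb R}(r,\operatorname{Re}b,\operatorname{Im}b)$ and $T=\frac12\big(T_0+(V\cap B_2)\big)$. This set is independent of $B$ and has $W(T)\le C\epsilon\sqrt d$. We may thus assume the conclusion of Lemma 3.1 for $T$ and $E=\operatorname{range}B$, for which $D=d+2$.

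**Step 2: the bias is spread.** We claim that, with probability at least $1-Ce^{-c\kappa^2m}$,
$$\|\operatorname{Im}(\mathrm i\gamma r+tb)\|_1\ge c\kappa m(|\gamma|+|t|)\qquad\text{for all }\gamma\in\mathbb R,\ t\in\mathbb C. \tag{7}$$
Indeed, the $3\times3$ matrix
$$H=\frac1m\sum_j(1,\cos\phi_j,\sin\phi_j)^{\mathsf T}(r_j,\ |b_j|\cos\phi_j,\ |b_j|\sin\phi_j)$$
has mean $\operatorname{diag}\big(\frac{\sqrt\pi}2,\frac{\|b\|_1}{2m},\frac{\|b\|_1}{2m}\big)$. By Hoeffding's inequality, its least singular value is at least $\kappa/4$ with the stated probability. The norm of $H(\gamma,\operatorname{Im}t,\operatorname{Re}t)^{\mathsf T}$ is at most $\sqrt2/m$ times the left side of (7). This proves the claim.

**Step 3: conclusion.** We show that $\operatorname{dist}(e_1,\mathbb C\mathcal N)\ge R/(6\sqrt m)$, which is (D1). If this fails, dividing by the first coordinate gives $u=(1,w)\in\mathbb C\mathcal N$ with $\|Bw\|_2\le R$.

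By (3), there is a vector $q=Av+tb$, with $t\in\mathbb C\setminus\{0\}$, such that $\operatorname{Im}(\overline{Au}\circ q)=0$. Subtracting a real multiple of $u$ from $v$, we may assume that $v_1=\mathrm i\gamma$ with $\gamma\in\mathbb R$. Thus
$$q-z\in E,\qquad\text{where }z=\mathrm i\gamma r+tb .$$
Put $y=\operatorname{Im}q$ and $s_j=|y_j|/|q_j|$, with $s_j=0$ when $q_j=0$. If $q_j\ne0$, then $r_j+(Bw)_j$ lies on the line $\mathbb Rq_j$, whose distance from $r_j$ is $r_js_j$. Hence $r_js_j\le|(Bw)_j|$ for all $j$, and $s\in\mathcal S$.

Let $\alpha=\|\sqrt s\circ q\|_2$ and $\beta=\sqrt m(|\gamma|+|t|)>0$. Since $|y_j|=s_j|q_j|$, we have $y\in\alpha T_0$. By (6) and Cauchy–Schwarz, $\|y\|_1\le C\epsilon\sqrt d\,\alpha$. Moreover $\|z\|_2\le2\beta$ and $\operatorname{Im}z\in V$, so $\operatorname{Im}(q-z)\in4(\alpha+\beta)T$. As $T\supset T_0/2$, Lemma 3.1 gives
$$\|y-\operatorname{Im}z\|_2+\|\sqrt s\circ(q-z)\|_2\le C\epsilon(\alpha+\beta).$$
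It follows that $\alpha\le C\epsilon(\alpha+\beta)+2\beta$, so $\alpha\le5\beta$ for small $\epsilon$. Now (7) yields
$$c\kappa\sqrt m\,\beta\le\|\operatorname{Im}z\|_1\le\|y\|_1+\sqrt m\,\|y-\operatorname{Im}z\|_2\le C\epsilon\sqrt m\,\beta .$$
This is impossible if $\epsilon$ is a small enough multiple of $\kappa$. ∎

### 3.2. Proof of (D2)

Making about $d$ entries of $Au$ vanish, as in the real case, would lose a factor $\sqrt L$. The missing factor comes from the logarithmic divergence of $\mathbb E|a|^{-2}$ for a complex Gaussian $a$. To capture it, we start from an approximate solution of (3) and minimize a penalized residual, in the spirit of Ekeland's principle [5]. We then show that the residual vanishes at the minimizer.

*Proof of (D2).* Put
$$\eta=(d/n)^{1/40},\qquad R=d/\sqrt{mL}\le\eta^{40}\sqrt m .$$
Since $d\le cn$, we may take $\eta$ smaller than any given universal constant. Then $L=1+40\log(1/\eta)$ is large. We may also assume that $d$ is large. Each event imposed below has probability at least $1-Ce^{-cd}$, and none of them involves $b$.

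**Step 1: preparations.** Multiply the rows by unimodular numbers so that $r=Au_0$ has positive entries. Let $G$ consist of the last $\lceil n/2\rceil$ columns of $A$. Let $B$ be the restriction of $A$ to $u_0^\perp$, written in an orthonormal basis that contains the last $\lceil n/2\rceil$ coordinate vectors. Then $B$ is an $m\times(n-1)$ standard Gaussian matrix, independent of $r$, and $G$ is a block of its columns.

We may assume that $\|A\|\le3\sqrt m$ and that the least singular value of $B$ is at least $c\sqrt m$. The restricted isometry property of $G^*$ gives, for $m_0=\lfloor c_1m\rfloor$ with $c_1>0$ universal,
$$\|G^*h\|_2\ge\sqrt m\,\big(c\|h\|_2-C\sigma_{m_0}(h)_2\big)\qquad\text{for all }h\in\mathbb C^m. \tag{8}$$
By Chernoff's inequality, we may assume that at most $2\eta^2m$ of the $r_j$ are below $\eta$, and at most $m_0/3$ are below a small universal constant.

The map $J:v\mapsto\operatorname{Re}(Bv)$ is $1/\sqrt2$ times a real standard Gaussian matrix of size $m\times(m-d-2)$. Complete it to a square matrix, and apply Lemma A.1(c) with $j=d+2$ and with $j=\lfloor\eta^2m/2\rfloor$. Interlacing then gives two facts. First, the unit right singular vector $v_0$ for the least singular value of $J$ satisfies
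$$\|\operatorname{Re}(Bv_0)\|_2\le Cd/\sqrt m. \tag{9}$$
Second, since $\|J^{\mathsf T}h\|_2=\|B^*h\|_2$ for real $h$,
$$\|B^*h\|_2\ge c_2\eta^2\sqrt m\,\|h\|_2\quad\text{on a subspace of }\mathbb R^m\text{ of dimension at least }(1-\eta^2)m. \tag{10}$$

Put $y=\operatorname{Im}(Bv_0)$, so that $c\sqrt m\le\|y\|_2\le3\sqrt m$. Up to sign, $y$ is unchanged when $B$ is multiplied on the right by a unitary matrix. Hence $\pm y$ is a function of $BB^*$. Multiplying $B$ on the left by a real orthogonal matrix rotates $y$, so its direction is uniform up to sign. We may therefore assume that $|y_j|\ge c$ for all but $m_0/2$ indices. Set
$$Q^0=\mathrm iy/\sqrt L,\qquad\omega_j=Q^0_j/r_j .$$

**Step 2: the penalized problem.** Let $b$ be arbitrary, and rescale it so that $\|b\|_2\le R$. Let $\mu=c_3\sqrt L$, where the universal constant $c_3$ is fixed in Step 5. None of the estimates used to choose $c_3$ depends on it.

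Over $w,v\in\mathbb C^n$ and $P,Q\in\mathbb C^m$ with $\operatorname{Re}(\overline P\circ Q)=0$, minimize
$$F=\Big\|\big(r+Aw-P,\ \ b+Bv_0/\sqrt L+Av-Q\big)\Big\|_2+\mu\|w\|_1+\eta^{20}\sqrt m\,(\|w\|_2+\|v\|_2).$$
The minimum is attained, because $F$ is coercive and the constraint set is closed. The choice $(w,v,P,Q)=(0,0,r,Q^0)$ and (9) show that the minimum is at most $CR$. Hence a minimizer satisfies
$$\|w\|_1\le CR/\mu,\qquad\|P-r\|_2+\|Q-Q^0\|_2\le C\eta^{20}\sqrt m. \tag{11}$$
If the first term of $F$ vanishes there, then $u_0+w\in\mathcal N$ by (3). Since $R/\mu\le\sqrt{k_*}/c_3$, this proves (D2).

Suppose instead that the residual is nonzero, and normalize it to a unit vector $(\xi,\zeta)\in\mathbb C^m\times\mathbb C^m$. The optimality conditions in $v$ and $w$ give
$$\|A^*\zeta\|_2\le\eta^{20}\sqrt m,\qquad\operatorname{dist}(G^*\xi,\mu B_\infty)\le\eta^{20}\sqrt m. \tag{12}$$
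For each $j$, the pair $(P_j,Q_j)$ solves a nearest point problem on the cone $\{(z,z')\in\mathbb C^2:\operatorname{Re}(\bar zz')=0\}$. Away from the origin this cone is smooth, with normal $(z',z)$. The origin is a nearest point only to itself, because the cone contains both coordinate planes. In either case,
$$(\xi_j,\zeta_j)=\lambda_j(Q_j,P_j)\quad\text{for some }\lambda_j\in\mathbb R. \tag{13}$$
We show that (11)–(13) are contradictory.

**Step 3: $\xi$ and $\zeta$ are close to small finite sets.** Let $S$ be the set of indices for which
$$r_j<\eta,\quad\text{or}\quad|y_j|>1/\eta,\quad\text{or}\quad|P_j-r_j|+|Q_j-Q_j^0|>\eta^{19}.$$
By Step 1 and (11), $|S|\le C_1\eta^2m$ with $C_1$ universal. For $j\notin S$ we have $|P_j|\ge\eta/2$ and $|\omega_j|\le\eta^{-2}$. So (13) implies
$$|\operatorname{Im}\zeta_j|\le2\eta^{18}|\zeta_j|,\qquad|\xi_j-\omega_j\zeta_j|\le2\eta^{16}|\zeta_j|\qquad(j\notin S). \tag{14}$$

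Let $X_S$ be the real vector space of all $h\in\mathbb C^m$ that are real outside $S$. Consider the quadratic form $\|B^*h\|_2^2$ on $X_S$, and let $Y_S$ be the span of its eigenvectors with eigenvalue below $c_2^2\eta^4m$. By (10), $\dim Y_S\le|S|+\eta^2m$. For $h\in X_S$ we have
$$\operatorname{dist}(h,Y_S)\le\|B^*h\|_2/(c_2\eta^2\sqrt m).$$
Put $Y_S'=\mathbb C^S+\omega\circ Y_S$, where $\mathbb C^S$ denotes the vectors supported on $S$. By (14), $\zeta$ is within $2\eta^{18}$ of $X_S$. Using (12), and then (14) again, we obtain
$$\operatorname{dist}(\zeta,Y_S)\le C\eta^{16},\qquad\operatorname{dist}(\xi,Y'_S)\le C\eta^{14}.$$

Now let $S$ range over all sets of size at most $C_1\eta^2m$. Take $\eta^{14}$-nets of the unit balls of $Y_S$ and of $Y_S'$, and call their unions $\mathcal M$ and $\mathcal M'$. Then
$$|\mathcal M|,\ |\mathcal M'|\le\exp\big(C\eta^2m\log(1/\eta)\big)\le e^{\eta m}.$$
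We can choose $\mathcal M$ as a function of $BB^*$, and $\mathcal M'$ as a function of $(r,BB^*)$. There are $\zeta^\circ\in\mathcal M$ and $\xi^\circ\in\mathcal M'$ with
$$\|\zeta-\zeta^\circ\|_2+\|\xi-\xi^\circ\|_2\le C\eta^{14}. \tag{15}$$

**Step 4: $\|\xi\|_2\ge c$.** This is clear unless $\|\zeta\|_2\ge1/2$, which we now assume. By (12) and (15), $\|G^*\zeta^\circ\|_2\le C\eta^{14}\sqrt m$. So (8) gives $\sigma_{m_0}(\zeta^\circ)_2\ge c$, and at least $m_0$ entries of $\zeta^\circ$ have modulus at least $c/\sqrt m$. Thus $|I(\zeta^\circ)|\ge m_0/2$, where
$$I(h)=\{j:\ |h_j|\ge c_4/\sqrt m,\ |y_j|\ge c_4\}$$
and $c_4>0$ is universal.

The family of sets $I(h)$, $h\in\mathcal M$, is independent of $r$. Also $\mathbb P(t/2<r_j\le t)\ge t^2/4$ for $0<t\le1$. By Chernoff's inequality and a union bound, the following event has probability at least $1-Ce^{-c\sqrt\eta\,m}$: for every $h\in\mathcal M$ with $|I(h)|\ge m_0/2$, and every $t=2^{-l}\in[\eta^{1/4},1]$, at least $ct^2m$ indices $j\in I(h)$ satisfy $t/2<r_j\le t$.

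Apply this to $h=\zeta^\circ$. Discard the indices in $S$ and those with $|\zeta_j-\zeta_j^\circ|>c_4/(2\sqrt m)$. This removes at most $C\eta^2m$ indices, so at least $ct^2m$ remain for each $t$. On them, $|\omega_j|\ge c_4/(t\sqrt L)\ge4\eta^{16}$, and (14) gives
$$|\xi_j|\ge\frac c{t\sqrt{mL}} .$$
Each value of $t$ therefore contributes at least $c/L$ to $\|\xi\|_2^2$. There are at least $cL$ values of $t$, and their index sets are disjoint. Hence $\|\xi\|_2\ge c$.

**Step 5: the contradiction.** All but $m_0$ indices satisfy $j\notin S$, $r_j\ge c$ and $|y_j|\le C$. For these, (14) gives $|\xi_j|\le C|\zeta_j|/\sqrt L$. Hence $\sigma_{m_0}(\xi)_2\le C/\sqrt L$. Since $L$ is large, Step 4, (8) and (15) yield
$$\|G^*\xi^\circ\|_2\ge c\sqrt m. \tag{16}$$

Replace $G$ by $GU$, where $U$ is an independent Haar unitary matrix. This preserves the law of $(r,B)$. It leaves $r$ and $BB^*$ unchanged, and hence also $\mathcal M'$. Each nonzero vector $G^*h$ with $h\in\mathcal M'$ acquires a uniformly random direction $g/\|g\|_2$, with $g$ standard complex Gaussian. Note that
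$$\mathbb P\big(|g_i|^2\ge\tfrac12\log(1/\eta)\big)=\sqrt\eta .$$
By Chernoff's inequality and a union bound, the following event has probability at least $1-Ce^{-c\sqrt\eta\,m}$: for every $h\in\mathcal M'$, at least $c\sqrt\eta\,m$ entries of $G^*h$ have modulus at least $c\sqrt{L/m}\,\|G^*h\|_2$.

By (16), there is thus a universal $c_3>0$ such that at least $c\sqrt\eta\,m$ entries of $G^*\xi^\circ$ have modulus at least $2c_3\sqrt L$. We use this $c_3$ in the definition of $\mu$. Then (12) and (15) give
$$c\,\eta^{1/4}\sqrt m\le\operatorname{dist}(G^*\xi^\circ,\mu B_\infty)\le C\eta^{14}\sqrt m ,$$
which is false for small $\eta$. So the residual vanishes. This proves (D2) and completes the proof of Theorem 1.4. ∎

## Appendix A. Supporting lemmas

We use the following standard facts; see [6, 15].

- An $M\times N$ standard Gaussian matrix with $M\ge N$ has norm at most $3\sqrt M$. If $M\ge2N$, its least singular value is at least $c\sqrt M$.
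- If $N\le CM$, an $M\times N$ standard Gaussian matrix divided by $\sqrt M$ has the restricted isometry property of order $cM$.
- $W(B_2\cap\{x\in\mathbb F^n:\|x\|_1\le\sqrt s\})\le C\sqrt{s\log(en/s)}$ for $1\le s\le n$.
- A $1$-Lipschitz function on the unit sphere of $\mathbb F^M$, or on $SO(M)$ with the Frobenius metric, deviates from its mean by at most $C/\sqrt M$ in the subgaussian norm $\|\cdot\|_{\psi_2}$.

The first two hold with probability at least $1-Ce^{-cM}$.

**Lemma A.1.** *Let $\Gamma$ be a real standard Gaussian matrix of the indicated size.*

(a) [6, Theorem 11.19] *Let $\Gamma$ be $d\times N$ with $N\ge2d$. With probability at least $1-e^{-cd}$, every $a\in\mathbb R^d$ equals $\Gamma w$ for some $w$ with $\|w\|_1\le C\|a\|_2/\sqrt{\log(eN/d)}$.*

(b) [10, Proposition 10.4] *Let $\Gamma$ be $(m+D)\times m$ with $1\le D\le m$. With probability at least $1-Ce^{-D}$, we have $\|\Gamma^+\|\le C\sqrt m/D$ and $\|\Gamma^+\|_F\le C\sqrt{m/D}$.*

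(c) [14, Theorem 1.2] *Let $\Gamma$ be $m\times m$, with singular values $s_1\ge\dots\ge s_m$, and let $1\le j\le m/2$. With probability at least $1-Ce^{-cj^2}$, we have $cj/\sqrt m\le s_{m-j}\le Cj/\sqrt m$.*

(d) [15, Section 9.1] *Let $\Gamma$ be $D\times m$, let $T\subset B_2$, and let $\tau\ge0$. With probability at least $1-2e^{-\tau^2}$,*
$$\sup_{y\in T}\big|\|\Gamma y\|_2-\sqrt D\|y\|_2\big|\le C(W(T)+\tau).$$

Part (a) of the next lemma is Schechtman's argument [13], adapted to Haar matrices. Part (b) is a form of Chevet's inequality.

**Lemma A.2.** *For $\tau\ge0$, each of the following holds with probability at least $1-Ce^{-\tau^2}$.*

(a) *Let $f:\mathbb F^n\to\mathbb R$ be $1$-Lipschitz and invariant under unimodular scalars, with mean $\bar f$ on the unit sphere. Let $T$ be a subset of that sphere, and let $U$ be Haar orthogonal or unitary. Then*
$$\sup_{x\in T}|f(Ux)-\bar f|\le C(W(T)+\tau)/\sqrt n .$$

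(b) *Let $O\in SO(M)$ be Haar distributed, with $M\ge3$. Let $\Omega$ be either $O$ or $O^{\mathsf T}\Omega_0O$, where $\Omega_0$ is a fixed skew-symmetric orthogonal matrix. For bounded $T_1,T_2\subset\mathbb R^M$,*
$$\sup_{h_1\in T_1,\,h_2\in T_2}|\langle h_1,\Omega h_2\rangle|\le\frac C{\sqrt M}\Big(W(T_1)\operatorname{rad}T_2+W(T_2)\operatorname{rad}T_1+\tau\operatorname{rad}T_1\operatorname{rad}T_2\Big).$$

*Proof.* We use Talagrand's comparison inequality [15, Theorems 8.5.5 and 8.6.1] in the following form. Suppose that $\|X_h-X_{h'}\|_{\psi_2}\le a\|h-h'\|_2$ and $\|X_h\|_{\psi_2}\le a\operatorname{rad}T$ for all $h,h'\in T$. Then $\sup_T|X_h|\le Ca(W(T)+\tau\operatorname{rad}T)$ with probability at least $1-Ce^{-\tau^2}$.

(a) Take $x,x'\in T$. Multiplying $x'$ by a unimodular scalar, which does not change $f(Ux')$, we may arrange $\langle x,x'\rangle\ge0$ without increasing $\|x-x'\|_2$. Then $x-x'$ is orthogonal to $x+x'$ over $\mathbb F$. Given $U(x+x')$, the vector $U(x-x')$ is uniform on a sphere of radius $\|x-x'\|_2$ in the orthogonal complement. The difference $f(Ux)-f(Ux')$ is an odd $1$-Lipschitz function of this vector. By concentration on the sphere, the comparison inequality applies to $X_x=f(Ux)-\bar f$ with $a=C/\sqrt n$.

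(b) In both cases $\mathbb E\Omega=0$. In the second case this holds because the mean is skew-symmetric and commutes with $SO(M)$. For any matrix $Z$, the function $O\mapsto\langle\Omega,Z\rangle$ is $2\|Z\|_F$-Lipschitz. So the comparison inequality applies, with $a=C/\sqrt M$, on the set $\{h_1h_2^{\mathsf T}:h_1\in T_1,\ h_2\in T_2\}$. By the Gaussian Chevet inequality [15, Theorem 8.7.1], this set has width at most $C(W(T_1)\operatorname{rad}T_2+W(T_2)\operatorname{rad}T_1)$. ∎
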